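\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\dH}{d_{\mathrm{H}}}
\renewcommand{\baselinestretch}{1.2}

\begin{document}
\title{Approximate Sequence Reconstruction with Asymptotically Optimal
Redundancy for the $t$-Deletion and Single-Deletion $s$-Substitution
Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reconstruction code lets the receiver recover a codeword of length $n$
from $N$ distinct noisy reads. For channels with deletions, its optimal
redundancy is in general unknown even when $N=1$: for $t\geq2$ deletions,
the published lower and upper bounds have leading terms $t\log n$ and
$(2t-1)\log n$. We show that this gap disappears if polylogarithmically
many symbols may be left unrecovered. Fix an alphabet and a channel with
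$t\geq1$ deletions and at most $s$ substitutions, and allow the decoder to
be wrong in at most $D$ coordinates, where $\log^{14}n\leq D\leq n$. Let
$N=\lceil n^\nu\rceil$, where $\nu$ is zero or a fixed non-integer in
$(0,t+s-1)$. We prove that the optimal redundancy is
$\min\{t,\,t+s-\lceil\nu\rceil\}\log(n/D)+O(\log\log n)$, provided that
$s=0$, or $t=1$, or $D\geq\sqrt n\log^{11}n$. When $s=0$ or $t=1$, we
deduce that the sphere-packing redundancy $(t+s)\log n+O(\log\log n)$
suffices to decode a single read with no errors and polylogarithmically
many erasures. All guarantees hold for every codeword and every error
pattern. The codes are not explicit.
\end{abstract}

\begin{IEEEkeywords}
Reconstruction codes, deletion, substitution, synchronization,
sphere-packing bound.
\end{IEEEkeywords}

\section{Introduction}

In the model of Levenshtein \cite{Lev01}, a codeword is sent through a
channel several times, and the receiver must identify it from $N$ distinct
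outputs, called \emph{reads}. This is always possible exactly when the
error balls of any two distinct codewords share fewer than $N$ sequences.
The designer thus has two resources, reads and redundancy, and the basic
question is how one can be traded for the other \cite{CKNY}.

Much of the literature fixes the code and counts the reads. For the
deletion channel, Gabrys and Yaakobi \cite{GY} treated
single-deletion-correcting codes, and Pham \emph{et al.} \cite{PGK} found
the asymptotic answer at every fixed distance. Channels with several error
types were studied by Abu-Sini and Yaakobi \cite{AY}. Our starting point is
the work of Song, Cai and Quek \cite{SCQ} on one deletion and two
substitutions. They showed that $(q^2-1)n^2-(3q^2+5q-5)n+O(1)$ reads suffice
for $q$-ary codes of Hamming distance two, and that this is tight. So one
redundant symbol is enough when there are quadratically many reads. We ask
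how much redundancy is needed when there are fewer.

Far less is known in this direction. Li \emph{et al.} \cite{LSG} constructed
codes for one deletion, one substitution and a constant number of reads.
The general problem contains, at $N=1$, the classical problem of correcting
$t$ deletions. Levenshtein \cite{Lev66} placed the optimal redundancy for
that problem between $t\log n$ and $2t\log n$, to first order. En Gad
\cite{EG1,EG2} recently lowered the upper bound to $(2t-1)\log n$, also for
mixed edits. Coefficients close to $t$ are attainable by list decoding, or
when the errors are chosen without knowledge of the encoder's randomness
\cite{List}. However, the members of a list may disagree about where the
deletions occurred, and hence in a constant fraction of their coordinates.

A deletion does two kinds of damage: it destroys one symbol, and it
displaces all later symbols. In this work, we determine the cost of
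repairing the displacement. We ask the decoder to be correct in all but $D$
coordinates, in the worst case. Our main contribution is a formula for the
optimal redundancy in terms of $D$ and $N$, accurate to $O(\log\log n)$,
for $D\geq\log^{14}n$ and for $N$ outside polylogarithmic transition
windows. It holds for the $t$-deletion channel with any fixed $t$, for the
single-deletion $s$-substitution channel with any fixed $s$, and for all
fixed $t$ and $s$ when $D\geq\sqrt n\log^{11}n$. Two consequences, over any
fixed alphabet, are the following.
\begin{itemize}
\item With redundancy $t\log n+O(\log\log n)$, any $t$ deletions can be
located within $t$ intervals of polylogarithmic length, and every symbol
outside these intervals can be recovered. The deletions need not be
separated from each other.
\item With redundancy $(s+1)\log n+O(\log\log n)$, one deletion and $s$
substitutions can be decoded with no errors and polylogarithmically many
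erasures. For the channel of \cite{SCQ}, the leading term is $3\log n$.
\end{itemize}
Both leading terms are optimal. To the best of our knowledge, the smallest
coefficients previously available for these tasks, for general $t$ and $s$,
were those of exact correction, namely $2t-1$ and $2s+1$ \cite{EG1}.

We stress what is not proved. We do not settle exact reconstruction
($D=0$), and we give no efficient encoder or decoder. When several
deletions occur together with substitutions and $D$ is small, our upper and
lower bounds in general differ.

The construction has two steps. First, at a cost of $O(\log\log n)$ bits,
we attach to every codeword a noisy copy of itself, in such a way that
confusable codewords receive the \emph{same} copy. The copy is never
transmitted. It supplies a coordinate system that deletions do not shift.
Second, we round weighted averages of positions in this system. The result
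is an integer vector that moves by at most $2t$ in the $\ell_1$ norm between
two words that are confusable under $t$ deletions. Such changes are detected
by a $B_t$ set, at half the redundancy of the greedy argument.

Several ingredients come from elsewhere. Synchronization up to a target
Hamming distance was studied for interactive protocols in \cite{VSR}, and
synchronization strings \cite{HS} turn deletions into Hamming-type errors
using linear redundancy. The use of $B_t$ sets \cite{BC} against $\ell_1$
errors is classical \cite{GS,KT}, and such sets were applied to deletions
in a nanopore model in \cite{XC}. Like \cite{EG1}, we work with sequences
that have no long repeated substring. Our first step combines a
likelihood-ratio bound of the kind used in differential privacy \cite{DMNS}
with correlated sampling \cite{KlT} by exponential clocks (cf.\
\cite{MPX}). Privacy and correlated sampling have been combined before in
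learning theory \cite{Bun}. We have not seen the common noisy copy or the
rounding step used for deletion codes.

Section II states the results and collects auxiliary lemmas. Section III
constructs the common noisy copies. Sections IV and V prove the theorems on
Hamming distortion and on erasures, respectively, and Section VI concludes.

\section{Preliminaries}

Let $\Sigma_q=\{0,1,\ldots,q-1\}$, $[i,j]=\{i,\ldots,j\}$ and $[n]=[1,n]$.
For an interval $I$, the corresponding substring of $\bm x$ is $x_I$.
Hamming distance is denoted by $\dH$, and logarithms have base two. The
integers $q\geq2$, $t\geq1$ and $s\geq0$ are fixed, and we write
$$e=t+s.$$
Implied constants may depend on $q,t,s$, an $O(\cdot)$ term may have either
sign, and $n$ is always sufficiently large.

Let $B_{t,s}(\bm x)$ be the set of sequences obtained from $\bm x$ by
exactly $t$ deletions and at most $s$ substitutions, and let
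$B_{t,s}(\bm x,\bm y)=B_{t,s}(\bm x)\cap B_{t,s}(\bm y)$. We call
$\bm x,\bm y\in\Sigma_q^n$ \emph{confusable} if this intersection is
nonempty. The redundancy of $\mathscr C\subseteq\Sigma_q^n$ is
$n\log q-\log|\mathscr C|$. We say that $\mathscr C$ is an
\emph{$(n,N,D)$-reconstruction code} if, for all $\bm x,\bm y\in\mathscr C$,
$$|B_{t,s}(\bm x,\bm y)|\geq N\quad\Longrightarrow\quad
\dH(\bm x,\bm y)\leq D.$$
Let $\rho(n,N,D)$ be the least redundancy of such a code. The case $D=0$ is
the usual notion. For general $D$, any codeword consistent with $N$ distinct
reads is within distance $D$ of the transmitted one. Conversely, a code that
has any decoder with distortion at most $D$ is an
$(n,N,2D)$-reconstruction code. Our main result is as follows.

\begin{thm}\label{thm-main}
Let $\ell\in[e]$ and $a=\min\{t,\ell\}$. Suppose that
$\log^{14}n\leq D\leq n$, that $N=1$ if $\ell=e$, and that
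\begin{equation}\label{eq-N}
n^{e-\ell-1}\log^{e+1}n\leq N\leq n^{e-\ell}/\log^{e+1}n
\end{equation}
if $\ell<e$. Then
$$\rho(n,N,D)=a\log(n/D)+O(\log\log n)$$
in each of the following cases: 1) $s=0$; 2) $a=1$; 3)
$D\geq\sqrt n\log^{11}n$. Without any of these three conditions,
$\rho(n,N,D)$ lies between $a\log(n/D)$ and $(a+2s)\log(n/D)$, up to an
additive $O(\log\log n)$.
\end{thm}

\begin{rem}
The function $\rho$ is nonincreasing in $N$. For $t=1$ and $s=2$, Theorem
\ref{thm-main} therefore gives $\rho(n,N,D)=\log(n/D)+O(\log\log n)$ for
\emph{all} $N\leq n^2/\log^4n$. Until $N$ comes within a polylogarithmic
factor of the threshold found in \cite{SCQ}, additional reads save only
$O(\log\log n)$ bits of the cost of synchronization.
\end{rem}

We also consider decoders that never output a wrong symbol. A codeword
$\bm x$ is a \emph{candidate} for $\bm z$ if $\bm z\in B_{t,s}(\bm x)$. A
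code is \emph{decodable with $E$ erasures} if, for every $\bm z$, all
candidates for $\bm z$ agree outside some set of at most $E$ coordinates.

\begin{thm}\label{thm-era}
Suppose that $s=0$ or $t=1$, and let $E=\lceil\log^Cn\rceil$ for a fixed
$C\geq16$. The least redundancy of a code that is decodable with $E$
erasures is
$$(t+s)\log n+O(\log\log n),$$
where the implied constant may also depend on $C$. If $s=0$, this redundancy
is attained by a code for which the erasures lie in $t$ intervals of length
$O(\log^{15}n)$. These intervals are determined by the read, and the $j$th
of them contains the $j$th deleted position.
\end{thm}

The lower bounds are packing arguments. For the upper bounds, we first
convert a large intersection into an alignment with few errors, and then
exclude alignments in which a long stretch is shifted. Throughout, we put
$$k=\lceil(e+6)\log n\rceil,\qquad L=k^3,\qquad
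M=(4ek+1)L=\Theta(\log^4n).$$

\subsection{Repeat-free sequences}

A \emph{window} of a sequence is an occurrence of a substring of length $k$.
A sequence is \emph{repeat-free} if no two of its windows spell the same
word.

\begin{lem}\label{lem-rf}
At most $q^nn^{-e}$ sequences in $\Sigma_q^n$ are not repeat-free. If
$\bm x\in\Sigma_q^n$ is repeat-free and $\bm z$ is obtained from it by at
most $t$ deletions, then
$|B_{t',s'}(\bm z)|=\Omega(n^{t'+s'}/\log^{t'}n)$ for all $t'\leq t$ and
$s'\leq s$.
\end{lem}
\begin{IEEEproof}
Two given windows of a uniform sequence agree with probability $q^{-k}$, as
one sees by revealing the symbols from left to right. The first statement
follows because $n^2q^{-k}\leq n^{-e}$.

For the second, assume $t'+s'>0$. The runs of $\bm x$ have length at most
$k$, so those of $\bm z$ have length at most $(t+1)k$. Cut $\bm z$ into
$t'+s'$ nearly equal pieces. Deleting one symbol from a piece gives one
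result per run, hence $\Omega(n/k)$ results. Substituting one symbol gives
$\Omega(n)$ results. Apply a deletion to each of the first $t'$ pieces and a
substitution to each of the others. The resulting pieces have fixed lengths,
so all concatenations are distinct.
\end{IEEEproof}

\begin{lem}\label{lem-rigid}
Suppose that $\bm x,\bm y\in\Sigma_q^n$, that $\bm x$ is repeat-free, and
that $\dH(\bm x,\bm y)\leq D$. Let $h\leq t$. Delete positions
$\alpha_1<\cdots<\alpha_h$ from $\bm x$ and $\alpha'_1<\cdots<\alpha'_h$
from $\bm y$. If the results differ in at most $2s$ coordinates, then
$|\alpha_j-\alpha'_j|<k(D+2e+1)$ for all $j\in[h]$.
\end{lem}
\begin{IEEEproof}
The $l$th surviving symbol of $\bm x$ is at position $l+f(l)$, where
$f(l)=|\{i:\alpha_i-i<l\}|$. Define $f'$ in the same way for $\bm y$. If
$$\min\{\alpha_j,\alpha'_j\}-j<l\leq\max\{\alpha_j,\alpha'_j\}-j,$$
then exactly one of $f(l),f'(l)$ is at least $j$, so $f(l)\neq f'(l)$. This
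range contains $\lfloor|\alpha_j-\alpha'_j|/k\rfloor$ disjoint intervals of
length $k$. On all but $2h+2s\leq2e$ of them, $f$ and $f'$ are constant and
the two results agree. For each such interval $I$, we have
$y_{I+f'}=x_{I+f}\neq x_{I+f'}$, since $\bm x$ is repeat-free. The intervals
$I+f'$ are disjoint, so $D\geq\lfloor|\alpha_j-\alpha'_j|/k\rfloor-2e$.
\end{IEEEproof}

\subsection{Alignments and the intersection of error balls}

An \emph{alignment} of $\bm x,\bm y\in\Sigma_q^n$ is an array with two rows
and no entirely blank column, whose top and bottom rows spell $\bm x$ and
$\bm y$ when blanks are removed. A column that does not consist of two equal
symbols is an \emph{error column}. Its \emph{sign} is $+1$ if its top entry
is blank, $-1$ if its bottom entry is blank, and $0$ otherwise. The signs
$+1$ and $-1$ occur equally often. The alignment has \emph{type} $(h,h_0)$
if it has at most $h$ error columns of sign $+1$ and at most $h_0$ of sign
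$0$.

\emph{Observation 1}: If $B_{t',s'}(\bm x,\bm y)\neq\emptyset$, then $\bm x$
and $\bm y$ have an alignment of type $(t',2s')$. Splitting each column of
sign $0$ into two columns gives an alignment of type $(t'+2s',0)$.

The next lemma says that, for repeat-free sequences, each factor of $n$ in
the number of reads is worth one error.

\begin{lem}\label{lem-reads}
Let $\bm x,\bm y\in\Sigma_q^n$ be repeat-free and let $0\leq\ell<e$. If
$|B_{t,s}(\bm x,\bm y)|\geq n^{e-\ell-1}\log^{e+1}n$, then
$B_{t',s'}(\bm x,\bm y)\neq\emptyset$ for some $t'\leq t$ and $s'\leq s$
with $t'+s'\leq\ell$.
\end{lem}
\begin{IEEEproof}
Fix an alignment of type $(t,2s)$. Let $U\subseteq[n]$ consist of $1$, $n$
and, for each error column, the last position of $\bm x$ at or before that
column, if there is one. Then $|U|\leq2e+2$, and $x_I$ is a substring of
$\bm y$ for every interval $I\subseteq[n]\setminus U$.

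For each $\bm z\in B_{t,s}(\bm x,\bm y)$, fix a way of obtaining $\bm z$
from $\bm x$ with $t$ deletions and as few substitutions as possible. Put
$\Lambda=(e+1)k$. Group the error positions into \emph{clusters} by joining
consecutive error positions at distance at most $\Lambda$. A cluster is
\emph{far} if all its positions are at distance more than $\Lambda$ from
$U$. Errors outside far clusters lie within $e\Lambda$ of $U$, so there are
$O(\log^en)$ possibilities for them. Hence only $O(n^{e-\ell-1}\log^en)$
sequences $\bm z$ have fewer than $e-\ell$ errors in far clusters. By the
hypothesis, some $\bm z$ has at least $e-\ell$ such errors.

We undo the far clusters of this $\bm z$ one at a time. Suppose that the
current sequence $\tilde{\bm z}$ lies in $B_{t_1,s_1}(\bm x,\bm y)$, where
$t_1\leq t$ and $s_1\leq s$, and that the next cluster has $\tau$ deletions
and $\sigma$ substitutions. Fix a way of obtaining $\tilde{\bm z}$ from
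$\bm y$ with $t_1$ deletions and at most $s_1$ substitutions.

The $\Lambda$ symbols of $\bm x$ just before the cluster appear unchanged in
$\tilde{\bm z}$, where they form $e+1$ disjoint windows. Each error applied
to $\bm y$ disturbs at most one of these windows. So one of them, say
$\bm g$, is also an unchanged copy of a window of $\bm y$. There is a
similar window $\bm g'$ after the cluster. We can thus write
$$\tilde{\bm z}=\bm z_1\,\bm g\,\bm w\,\bm g'\,\bm z_2,\qquad
\bm x=\bm x_1\,\bm g\,\bm X\,\bm g'\,\bm x_2,\qquad
\bm y=\bm y_1\,\bm g\,\bm Y\,\bm g'\,\bm y_2,$$
where the cluster turns $\bm X$ into $\bm w$, and the errors applied to
$\bm y$ turn $\bm y_1,\bm Y,\bm y_2$ into $\bm z_1,\bm w,\bm z_2$.

As the cluster is far, $\bm g\bm X\bm g'$ avoids $U$ and so occurs in
$\bm y$. Each of $\bm g,\bm g'$ occurs only once in $\bm y$, and therefore
$\bm Y=\bm X$. Comparing lengths, $\bm Y$ suffers exactly $\tau$ deletions.
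It suffers at least $\sigma$ substitutions, since otherwise $\bm z$ could be
obtained from $\bm x$ with fewer substitutions. Omitting these errors shows
that $\bm z_1\bm g\bm X\bm g'\bm z_2$, which is the sequence with the
cluster undone, lies in $B_{t_1-\tau,\,s_1-\sigma}(\bm x,\bm y)$. Once all
far clusters are undone, the total error budget has dropped by at least
$e-\ell$.
\end{IEEEproof}

Finally, we need the theorem of Bose and Chowla \cite{BC}. For every prime
$p$ and every $h\geq2$, there are $p$ elements of $\mathbb Z_{p^h-1}$ such
that distinct multisets of $h$ of them have distinct sums. (Such a set is
called a $B_h$ set.) We use it in the following form.

\begin{lem}\label{lem-BC}
For all $h,R\geq1$, there are elements $b_1,\ldots,b_R$ of an abelian group
of order at most $(2R)^h$ with the following property. If integers $c_j$
satisfy $\sum_jc_j=0$, $\sum_j|c_j|\leq2h$ and $\sum_jc_jb_j=0$, then all
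$c_j$ are zero.
\end{lem}
\begin{IEEEproof}
Choose a prime $p\in[R,2R]$ and take $R$ elements of the set above, or of
$\mathbb Z_p$ if $h=1$. The positive and negative parts of $(c_j)$ are
disjoint multisets with the same sum and the same size, which is at most
$h$. Pad both with copies of $b_1$ to size $h$. The padded multisets must be
equal, so both parts are empty.
\end{IEEEproof}

\section{Common references for confusable sequences}

Let $\bm x\in\Sigma_q^n$ and $\bm r\in\Sigma_q^m$. A \emph{match} of $\bm x$
with $\bm r$ is a pair $(u,i)$ such that $r_{[u,u+k-1]}=x_{[i,i+k-1]}$. We
call $\bm r$ a \emph{reference} for $\bm x$ if all matches, together with
the \emph{end pairs} $(0,0)$ and $(m+1,n+1)$, can be arranged in a list in
which both coordinates increase by at least $1$ and at most $L$ at each
step. In this case $m+1\leq L(n+1)$.

\subsection{Existence of common references}

\begin{lem}\label{lem-ref}
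There is a set $\mathscr X\subseteq\Sigma_q^n$ of repeat-free sequences,
with redundancy $O(\log\log n)$, and a reference $\bm r(\bm x)$ for each
$\bm x\in\mathscr X$, such that $\bm r(\bm x)=\bm r(\bm y)$ whenever
$\bm x,\bm y\in\mathscr X$ are confusable.
\end{lem}

The references are outputs of an auxiliary random channel. Let
$\eta=1/(4k)$. Define a probability distribution on the set $\Sigma_q^*$ of
all finite sequences by
$$G(\bm w)=\frac{c\,(\eta/q)^{|\bm w|}}{(|\bm w|+1)^2},$$
where $|\bm w|$ is the length of $\bm w$. The normalizing constant satisfies
$1-\eta\leq c\leq1$. On input $\bm x$, the auxiliary channel inserts an
independent sample from $G$ into each gap of $\bm x$, including both ends.
It also deletes each original symbol independently with probability $\eta$.
Let $P_{\bm x}(\bm r)>0$ be the probability of the output $\bm r$. We need
two claims, which are proved in Appendix A.

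\textbf{Claim 1}: Let $K=1568q/\eta$. If two sequences $\bm x,\bm x'$ differ
by one insertion or deletion, then $P_{\bm x}(\bm r)\leq KP_{\bm x'}(\bm r)$
for all $\bm r$.

\textbf{Claim 2}: Let $\bm x$ be uniform in $\Sigma_q^n$ and let $\bm r$ be
drawn from $P_{\bm x}$. With probability $1-o(1)$, the sequence $\bm x$ is
repeat-free and $\bm r$ is a reference for it.

\begin{IEEEproof}[Proof of Lemma \ref{lem-ref}]
Let $\Gamma=K^{4e}=O(\log^{4e}n)$. By Observation 1, confusable sequences
$\bm x,\bm y$ are joined by at most $4e$ insertions and deletions. So
$P_{\bm x}\leq\Gamma P_{\bm y}$ pointwise, by Claim 1.

Choose independent exponential random variables $\omega(\bm r)$ of mean
one, for $\bm r\in\Sigma_q^*$. Say that $\bm x$ \emph{selects} $\bm r$ if
\begin{equation}\label{eq-select}
\Gamma\,\frac{\omega(\bm r)}{P_{\bm x}(\bm r)}
<\frac{\omega(\bm r')}{P_{\bm x}(\bm r')}
\qquad\text{for all }\bm r'\neq\bm r.
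\end{equation}
Writing $p=P_{\bm x}(\bm r)$ and conditioning on $\omega(\bm r)$, we find
that this event has probability
\begin{equation}\label{eq-prob}
\int_0^\infty\exp\Big(-w-\Gamma w\,\frac{1-p}{p}\Big)\,dw
=\frac{p}{p+\Gamma(1-p)}\geq\frac p\Gamma.
\end{equation}
Suppose that $\bm x$ and $\bm y$ are confusable and select $\bm r$ and
$\bm r'\neq\bm r$, respectively. Multiplying the two instances of
\eqref{eq-select} gives
$$\Gamma^2<\frac{P_{\bm x}(\bm r)}{P_{\bm y}(\bm r)}\cdot
\frac{P_{\bm y}(\bm r')}{P_{\bm x}(\bm r')}\leq\Gamma^2,$$
which is impossible. Taking $\bm y=\bm x$ also shows that each sequence
selects at most one $\bm r$.

Let $\mathscr X$ consist of the repeat-free sequences that select a
reference for themselves, and let $\bm r(\bm x)$ be that reference. By
\eqref{eq-prob} and Claim 2, the expectation of $|\mathscr X|$ is at least
$(1-o(1))q^n/\Gamma$. Fix an outcome for which $|\mathscr X|$ is at least
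this large.
\end{IEEEproof}

\subsection{Positions relative to a reference}

Fix $\mathscr X$ from now on. For $\bm x\in\mathscr X$ and an integer
$u\geq0$, take the last pair in the list of $\bm x$ whose first coordinate
is at most $u$, and let $p_{\bm x}(u)$ be its second coordinate. Thus
$p_{\bm x}(u)$ is the position in $\bm x$ that corresponds to position $u$
of the reference. For confusable sequences, $p_{\bm y}-p_{\bm x}$ is a step
function up to a disturbance near each error.

\begin{lem}\label{lem-pos}
Let $\bm x,\bm y\in\mathscr X$ be confusable, with a common reference of
length $m$. Fix an alignment with $g\leq4e$ error columns, of signs
$\epsilon_1,\ldots,\epsilon_g$. There are $v_1,\ldots,v_g\in[m+1]$ such that
the function
$\delta(u)=\sum_{\gamma:\,v_\gamma\leq u}\epsilon_\gamma$ satisfies
\begin{equation}\label{eq-step}
|p_{\bm y}(u)-p_{\bm x}(u)-\delta(u)|
\leq M\cdot|\{\gamma:v_\gamma-M\leq u<v_\gamma\}|
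\qquad\text{for all }u\geq0,
\end{equation}
and
\begin{equation}\label{eq-ham}
\dH(\bm x,\bm y)\leq M\big(g+|\{u\geq0:\delta(u)\neq0\}|\big).
\end{equation}
\end{lem}
\begin{IEEEproof}
Call a match of $\bm x$ or of $\bm y$ \emph{intact} if its window occupies
$k$ consecutive columns, none of which is an error column. An error column
spoils at most $k$ windows of each sequence. So each sequence has at most
$4ek$ matches that are not intact. Since the reference is common, the intact
matches come in pairs $(u,i)$ for $\bm x$ and $(u,i')$ for $\bm y$ that
start in the same column $c$. List these quadruples in increasing order as
$(u_j,i_j,i'_j,c_j)$, $j\in[H]$. Add the end pairs as $j=0$ and $j=H+1$,
placing $c_0$ just before the array and $c_{H+1}$ just after it.

For $j\in[0,H]$, let \emph{gap} $j$ be the stretch between entries $j$ and
$j+1$. At most $4ek$ matches of either sequence lie strictly inside it, so
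\begin{equation}\label{eq-gap}
\max\{u_{j+1}-u_j,\ i_{j+1}-i_j,\ i'_{j+1}-i'_j\}\leq(4ek+1)L=M.
\end{equation}
If error column $\gamma$ lies between $c_j$ and $c_{j+1}$, set
$v_\gamma=u_{j+1}$. For $u_j\leq u<u_{j+1}$, the value $\delta(u)$ is then
the sum of the signs before column $c_j$, which equals $i'_j-i_j$.

Call a gap \emph{clean} if it contains no error column. A match strictly
inside a clean gap would be intact, so there is none. Hence
$p_{\bm y}(u)-p_{\bm x}(u)=i'_j-i_j=\delta(u)$ on a clean gap. On any other
gap, we have $i_j\leq p_{\bm x}(u)<i_{j+1}$ and
$i'_j\leq p_{\bm y}(u)<i'_{j+1}$. By \eqref{eq-gap}, the left side of
\eqref{eq-step} is then at most $M$, and the right side is at least $M$.
For $u\geq m+1$, the left side is zero. This proves \eqref{eq-step}.

If gap $j$ is clean and $\delta(u_j)=0$, then $x_i=y_i$ for all $i\in[n]$
with $i_j\leq i<i_{j+1}$. There are at most $g+|\{u:\delta(u)\neq0\}|$ other
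gaps, and each covers at most $M$ positions of $\bm x$. This proves
\eqref{eq-ham}.
\end{IEEEproof}

\section{Redundancy of reconstruction codes with Hamming distortion $D$}

In this section we prove Theorem \ref{thm-main}, and $\ell,a,N,D$ are as in
its statement. Put
$$W=\Big\lfloor\frac{D}{12eMk}\Big\rfloor=\Theta\Big(\frac{D}{\log^5n}\Big),
\qquad Z=2kW,\qquad F=\Big\lceil\frac{3Ln}{Z}\Big\rceil.$$
As $\log^{14}n\leq D\leq n$, we have
\begin{equation}\label{eq-par}
W\geq2M^2,\qquad F\leq\frac{3Ln}{kW},\qquad
\log F\leq\log(n/D)+O(\log\log n).
\end{equation}

\emph{Observation 2}: Suppose that $\bm x,\bm y\in\mathscr X$ and
$|B_{t,s}(\bm x,\bm y)|\geq N$. Then $\bm x$ and $\bm y$ are confusable, and
they have alignments of types $(a,2s)$ and $(a+2s,0)$. This follows from
Observation 1, together with Lemma \ref{lem-reads} when $\ell<e$.

\subsection{The lower bound}

Let $\mathscr C$ be an $(n,N,D)$-reconstruction code, and let $\mathscr C'$
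be the set of its repeat-free codewords. Suppose that
$\bm z\in B_{a,0}(\bm x,\bm y)$ with $\bm x,\bm y\in\mathscr C'$. Then
$B_{t-a,s}(\bm z)\subseteq B_{t,s}(\bm x,\bm y)$. This subset has at least
$N$ elements: that is trivial if $\ell=e$, and otherwise follows from Lemma
\ref{lem-rf}, $a\leq\ell$ and \eqref{eq-N}. So $\dH(\bm x,\bm y)\leq D$.

Fix $\bm z$ and one such $\bm x$. By Lemma \ref{lem-rigid}, there are
$O((kD)^a)$ choices for the positions and symbols deleted from $\bm y$, and
these determine $\bm y$. On the other hand, Lemma \ref{lem-rf} gives
$|B_{a,0}(\bm x)|=\Omega((n/k)^a)$ for each $\bm x\in\mathscr C'$. Counting
the pairs $(\bm x,\bm z)$ in two ways, and adding the sequences that are not
repeat-free, we obtain
$$|\mathscr C|\leq O\big(q^n(k^2D/n)^a\big)+q^nn^{-e}
=O\big(q^n(k^2D/n)^a\big).$$
Thus $\rho(n,N,D)\geq a\log(n/D)-2a\log\log n-O(1)$ in all cases.

\subsection{For the case that $s=0$ or $D\geq\sqrt n\log^{11}n$}

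The following lemma is the main step of the construction.

\begin{lem}\label{lem-round}
Let $h\geq1$ and $h_0\geq0$ satisfy $2h+h_0\leq4e$ and
$h_0M^2/W\leq1/(8F)$. There is a code $\mathscr C\subseteq\mathscr X$ of
redundancy at most $h\log(n/D)+O(\log\log n)$ such that
$\dH(\bm x,\bm y)\leq D$ for all confusable $\bm x,\bm y\in\mathscr C$ that
have an alignment of type $(h,h_0)$.
\end{lem}
\begin{IEEEproof}
\emph{1) The code.} For $j\in[F]$, let $I_j=[(j-1)Z,\,jZ-1]$. These
\emph{zones} cover $[0,m+1]$ for every reference length $m$. Cut each zone
into $2k$ blocks of length $W$, and give the blocks, from left to right, the
masses
$$1,\ 2,\ 4,\ \ldots,\ 2^{k-1},\ 2^{k-1},\ \ldots,\ 4,\ 2,\ 1.$$
Their total is $\beta=2^{k+1}-2\geq n^6$. A position $u$ in a block of mass
$\mu$ receives the weight $w(u)=\mu/(W\beta)$, so the weights in a zone sum
to one. Define
$$T_j(\bm x)=\sum_{u\in I_j}w(u)\,p_{\bm x}(u).$$

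Let $\xi$ be uniform in $[0,1)$. For each $\bm x$, with probability at least
$1/2$, all $F$ numbers $T_j(\bm x)+\xi$ are at distance at least $1/(4F)$
from the integers. Fix $\xi$ so that this holds for at least half of
$\mathscr X$, and discard the other sequences. Put
$$S_j(\bm x)=\lfloor T_j(\bm x)+\xi\rfloor\quad(j\in[F]),\qquad
S_0(\bm x)=S_{F+1}(\bm x)=0.$$
With $b_1,\ldots,b_{F+1}$ from Lemma \ref{lem-BC}, let
$$\Phi(\bm x)=\sum_{j=1}^{F+1}\big(S_j(\bm x)-S_{j-1}(\bm x)\big)\,b_j.$$
Let $\mathscr C$ be a largest set of remaining sequences on which $\Phi$ is
constant. As $\Phi$ takes at most $(2F+2)^h$ values, the bound on the
redundancy follows from Lemma \ref{lem-ref} and \eqref{eq-par}.

\emph{2) The change in one zone.} Let $\bm x,\bm y\in\mathscr C$ be as in
the statement, and apply Lemma \ref{lem-pos}. For $j\in[F]$, let $n_j^+$ and
$n_j^-$ count the error columns of sign $+1$ and $-1$ with
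$v_\gamma\in I_j$. Put $o_1=0$ and $o_{j+1}=o_j+n_j^+-n_j^-$. Then
$o_{F+1}=0$. Writing $\Delta_j=S_j(\bm y)-S_j(\bm x)$, we show that
\begin{equation}\label{eq-zone}
o_j-n_j^-\leq\Delta_j\leq o_j+n_j^+\qquad(j\in[F]).
\end{equation}

Fix $j$, and for each error column $\gamma$ let
$$\theta_\gamma=\sum_{u\in I_j,\ u\geq v_\gamma}w(u),\qquad
\lambda_\gamma=M\sum_{u\in I_j,\ v_\gamma-M\leq u<v_\gamma}w(u).$$
By \eqref{eq-step},
\begin{equation}\label{eq-avg}
\Big|T_j(\bm y)-T_j(\bm x)-\sum_\gamma\epsilon_\gamma\theta_\gamma\Big|
\leq\sum_\gamma\lambda_\gamma.
\end{equation}
There are three kinds of error columns.
\begin{itemize}
\item If $\epsilon_\gamma=0$, we use $\lambda_\gamma\leq M^2/W$.
\item Suppose that $\epsilon_\gamma\neq0$ and $v_\gamma\notin I_j$. Then
$\theta_\gamma$ is $1$ if $v_\gamma$ precedes $I_j$, and $0$ if it follows
$I_j$. Only the last block of $I_j$ can contribute to $\lambda_\gamma$, so
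$\lambda_\gamma\leq M^2/(W\beta)\leq1/\beta$.
\item Suppose that $\epsilon_\gamma\neq0$ and that $v_\gamma$ lies in a
block of $I_j$ of mass $\mu$. On each side of this block, the other blocks
of $I_j$ have total mass at least $\mu-1$. Hence
$\min\{\theta_\gamma,1-\theta_\gamma\}\geq(\mu-1)/\beta$. Only this block
and the preceding one, whose mass is at most $2\mu$, can contribute to
$\lambda_\gamma$. So $\lambda_\gamma\leq2M^2\mu/(W\beta)\leq\mu/\beta$, and
$$-1/\beta\leq\theta_\gamma-\lambda_\gamma
\leq\theta_\gamma+\lambda_\gamma\leq1+1/\beta.$$
\end{itemize}
Substituting these estimates in \eqref{eq-avg} gives
$$o_j-n_j^--\kappa\leq T_j(\bm y)-T_j(\bm x)\leq o_j+n_j^++\kappa,
\qquad\text{where }\ \kappa=\frac{4e}{\beta}+\frac{h_0M^2}{W}<\frac1{4F}.$$
Since $T_j(\bm x)+\xi$ is at distance at least $1/(4F)$ from the integers,
taking floors yields \eqref{eq-zone}.

\emph{3) The total change.} The function
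$d\mapsto|d-o_j|+|o_{j+1}-d|$ is convex, and it equals $n_j^++n_j^-$ at both
ends of the range in \eqref{eq-zone}. Using $\Delta_0=o_1=0$ and
$\Delta_{F+1}=o_{F+1}=0$, we get
$$\sum_{j=1}^{F+1}|\Delta_j-\Delta_{j-1}|
\leq\sum_{j=1}^{F}\big(|\Delta_j-o_j|+|o_{j+1}-\Delta_j|\big)
\leq\sum_{j=1}^F(n_j^++n_j^-)\leq2h.$$
The integers $\Delta_j-\Delta_{j-1}$ sum to zero, and
$\Phi(\bm x)=\Phi(\bm y)$. By Lemma \ref{lem-BC} they all vanish, so every
$\Delta_j$ is zero.

If $n_j^+=n_j^-=0$, then \eqref{eq-zone} forces $o_j=0$, and $\delta$
vanishes on $I_j$. It also vanishes beyond the last zone. So $\delta$ is
nonzero on at most $4e$ zones, and \eqref{eq-ham} gives
$\dH(\bm x,\bm y)\leq4eM(1+Z)\leq12eMkW\leq D$.
\end{IEEEproof}

\begin{rem}
The geometric masses are what make \eqref{eq-zone} possible. They keep the
disturbance $\lambda_\gamma$ below both $\theta_\gamma$ and
$1-\theta_\gamma$, up to the negligible amount $1/\beta$. With uniform
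weights, a deletion near the edge of a zone could move $S_j$ in the wrong
direction.
\end{rem}

We now combine Lemma \ref{lem-round} with Observation 2. Taking
$(h,h_0)=(a+2s,0)$ gives
$$\rho(n,N,D)\leq(a+2s)\log(n/D)+O(\log\log n).$$
This is the general upper bound of Theorem \ref{thm-main}, and it settles
case 1). In case 3) we have $W^2=\Omega(n\log^{12}n)$. By \eqref{eq-par},
$FM^2/W\leq3LM^2n/(kW^2)=O(1/\log^2n)$. We may therefore take
$(h,h_0)=(a,2s)$, which settles case 3).

\subsection{For the case that $a=1$}

Here a single checksum suffices, however large the fixed number $s$ is. For
$\bm x\in\mathscr X$ with a reference of length $m$, put
$$V(\bm x)=\sum_{u=0}^{m}p_{\bm x}(u),\qquad
\Psi(\bm x)=\lfloor V(\bm x)/W\rfloor\bmod Q,\qquad
Q=\lceil3Ln/W\rceil+1.$$
Let $\mathscr C\subseteq\mathscr X$ be a largest set on which $\Psi$ is
constant. Its redundancy is at most $\log(n/D)+O(\log\log n)$.

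Suppose that $\bm x,\bm y\in\mathscr C$ and $|B_{t,s}(\bm x,\bm y)|\geq N$.
Apply Lemma \ref{lem-pos} to an alignment of type $(1,2s)$, which exists by
Observation 2. The function $\delta$ is constantly $+1$ or constantly $-1$
on an interval of some length $d\in[0,m]$, and is zero elsewhere. Summing
\eqref{eq-step} over $u$ gives
$$d-4eM^2\leq|V(\bm y)-V(\bm x)|\leq d+4eM^2\leq3Ln.$$
So $\lfloor V(\bm x)/W\rfloor$ and $\lfloor V(\bm y)/W\rfloor$ differ by
less than $Q$. Being congruent modulo $Q$, they are equal. Hence
$|V(\bm y)-V(\bm x)|<W$ and $d<W+4eM^2\leq(2e+1)W$. By \eqref{eq-ham},
$$\dH(\bm x,\bm y)\leq M\big(4e+(2e+1)W\big)\leq12eMkW\leq D.$$
This settles case 2) and completes the proof of Theorem \ref{thm-main}.

\section{Redundancy of codes decodable with erasures}

In this section we prove Theorem \ref{thm-era}.

\subsection{The lower bound}

Let $\mathscr C$ be decodable with $E$ erasures. Fix $\bm z$ and a
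repeat-free candidate $\bm x$ for it. All candidates $\bm y$ agree with
$\bm x$ outside a set $J$ with $|J|\leq E$. By Lemma \ref{lem-rigid}, there
are $O((kE)^t)$ choices for the positions and symbols deleted from $\bm y$.
Reinserting them into $\bm z$ gives a sequence within Hamming distance $s$
of $\bm y$. This leaves at most $(qE+1)^s$ possibilities for $\bm y$ on $J$,
and hence for $\bm y$. So each $\bm z$ has $\log^{O(1)}n$ repeat-free
candidates.

By Lemma \ref{lem-rf}, each repeat-free codeword is a candidate for
$\Omega(n^e/\log^tn)$ sequences, and there are at most $q^nn^{-e}$ other
codewords. Therefore $|\mathscr C|\leq q^nn^{-e}\log^{O(1)}n$.

\subsection{For the case that $s=0$}

Let $D=\lceil\log^{14}n\rceil$, and take the $(n,1,D)$-reconstruction code
of Section IV-B. Its codewords are repeat-free, and its redundancy is at
most $t\log n+O(\log\log n)$. Given $\bm z$, choose a candidate $\bm x$ and
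positions $\alpha_1<\cdots<\alpha_t$ whose deletion from $\bm x$ gives
$\bm z$. Let $J_j$ be the set of positions at distance less than
$k(D+2e+1)$ from $\alpha_j$. It is an interval of length $O(\log^{15}n)$.

By Lemma \ref{lem-rigid}, however $\bm z$ is obtained from a candidate
$\bm y$, the $j$th deleted position lies in $J_j$. A position $i$ outside
all $J_j$ is thus deleted from neither sequence, and it is preceded by
equally many deleted positions in both. So $x_i$ and $y_i$ are the same
symbol of $\bm z$. All candidates therefore agree outside
$J_1\cup\cdots\cup J_t$.

\subsection{For the case that $t=1$}

With the same $D$, take the $(n,1,D)$-reconstruction code of Section IV-C,
of redundancy at most $\log n+O(\log\log n)$. By Lemma \ref{lem-rigid}, each
$\bm z$ has at most
$$R=2k(D+2e+1)\,q\,(qn+1)^s=O(n^s\log^{15}n)$$
candidates in it. Keep each codeword independently with probability $1/R$.
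Call a kept codeword \emph{crowded} if one of its $O(n^e)$ possible reads
has at least $k$ other kept candidates. Given that a codeword is kept, it is
crowded with probability at most
$$O(n^e)\binom RkR^{-k}\leq O(n^e)/k!=o(1).$$
So for some outcome, the kept codewords that are not crowded form a code of
redundancy at most $(s+1)\log n+O(\log\log n)$. In this code each $\bm z$
has at most $k$ candidates, and any two of them are within distance $D$.
They therefore agree outside a set of at most $kD\leq E$ coordinates. This
completes the proof of Theorem \ref{thm-era}.

\section{Conclusion}

For any fixed number of deletions, and for one deletion with any fixed
number of substitutions, the sphere-packing redundancy is sufficient, up to
$O(\log\log n)$, to recover all but polylogarithmically many symbols. If
exact correction needs a larger leading term, the excess is the price of
those few symbols alone. We leave open whether there is such an excess,
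whether the formula of Theorem \ref{thm-main} holds for $a\geq2$, $s\geq1$
and small $D$, and whether common references can be computed efficiently.

\appendices
\section{Proof of Claims 1 and 2}

\subsection{Proof of Claim 1}

For nonnegative functions on $\Sigma_q^*$, let
$(f*f')(\bm w)=\sum_{\bm w=\bm w'\bm w''}f(\bm w')f'(\bm w'')$. This product
is associative and preserves pointwise inequalities. For
$\alpha\in\Sigma_q$, let $A_\alpha$ give mass $1-\eta$ to $\alpha$ and mass
$\eta$ to the empty sequence. Then
$$P_{\bm x}=G*A_{x_1}*G*A_{x_2}*\cdots*A_{x_{|\bm x|}}*G.$$
Deleting a symbol $\alpha$ from $\bm x$ replaces one factor $G*A_\alpha*G$
by $G$. It is therefore enough to prove that
\begin{equation}\label{eq-conv}
K^{-1}G\leq G*A_\alpha*G\leq KG.
\end{equation}
Taking the last two pieces to be empty gives
$G*A_\alpha*G\geq\eta cG\geq(\eta/2)G$, which implies the first inequality.
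For the second, note that one of $i+1$ and $l-i+1$ is at least $(l+2)/2$.
Hence
$$\sum_{i=0}^l\frac1{(i+1)^2(l-i+1)^2}
\leq\frac{4}{(l+2)^2}\cdot\frac{\pi^2}{3}\leq\frac{14}{(l+1)^2},$$
and so $G*G\leq14G$. Also $A_\alpha\leq(8q/\eta)G$, because $c\geq1/2$. Thus
$G*A_\alpha*G\leq14^2(8q/\eta)G=KG$, and \eqref{eq-conv} follows.

\subsection{Proof of Claim 2}

By Lemma \ref{lem-rf}, $\bm x$ is repeat-free with probability $1-o(1)$.
Let the \emph{pattern} of the auxiliary channel consist of the deleted
positions and the lengths of the inserted sequences. Given the pattern, the
symbols of $\bm x$ and the inserted symbols are independent and uniform.

We first show that matches are frequent. A window of $\bm x$ is
\emph{undisturbed} if none of its symbols is deleted and nothing is inserted
between them. This has probability at least $1-2k\eta=1/2$, independently
for disjoint windows. So, except with probability
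$n2^{-k}+2(n+1)\eta^k=o(1)$, the pattern has two properties: every $k^2$
consecutive positions of $\bm x$ contain an undisturbed window, and every
inserted sequence is shorter than $k$. Fix such a pattern. Then $\bm r$ has
length $m<k(n+1)$. The undisturbed windows give matches. Together with the
end pairs, these form an increasing list with steps at most $k^2$ in the
second coordinate and at most $k^3=L$ in the first.

It remains to show that the set of \emph{all} matches is strictly increasing
in both coordinates, since the further matches then only shorten the steps.
Write $\varphi(u)=i$ if $r_u$ is the surviving copy of $x_i$. The partial
map $\varphi$ is strictly increasing and is determined by the pattern. For a
pair $(u,i)$ of window positions, call $l\in[0,k-1]$ \emph{genuine} if
$\varphi(u+l)=i+l$.

For each $l$ that is not genuine, the equation $x_{i+l}=r_{u+l}$ relates two
distinct independent symbols. Draw an arc from the first symbol to the
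second. All in-degrees and out-degrees are at most one, so any cycle in the
underlying multigraph is directed. A directed cycle cannot contain an
inserted symbol, as these have out-degree zero. It would thus be a periodic
orbit of the strictly increasing map $i+l\mapsto\varphi(u+l)$, hence a fixed
point, which is excluded. So the arcs form a forest, and any $d$ of these
equations hold simultaneously with probability $q^{-d}$.

By a union bound, except with probability $mnq^{-k/2}=o(1)$, every match has
more than $k/2$ genuine values of $l$. Any two matches $(u,i)$ and $(u',i')$
then share a genuine $l$, so $\varphi(u+l)=i+l$ and $\varphi(u'+l)=i'+l$.
Since $\varphi$ is strictly increasing, $u'-u$ and $i'-i$ are both positive,
both negative or both zero. This proves the claim.

\end{document}
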